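\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{Sharp Thresholds for Preference Diffusion with\\ Many Alternatives on Regular Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In majority-based preference diffusion, each node of a network ranks $\alpha$ alternatives and swaps two adjacent ones when most of its neighbors disagree with it. For fixed $\alpha$, an order that wins all pairwise comparisons by a constant margin is known to take over every sufficiently good regular expander. We determine how much connectivity this requires as $\alpha$ grows, for a fixed margin $0<\epsilon<1/2$.

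Our main result is an all-or-nothing transition. Let each node independently hold a common order with probability $\epsilon$ and a uniformly random order otherwise. Take any $d$-regular graph whose normalized second absolute eigenvalue $\lambda$ is below a small constant and whose size is at least a large multiple of $\log\alpha$. The outcome changes at $d=\log\alpha/I(\epsilon)$, for an explicit function $I$. Slightly above this degree, all nodes adopt the common order with high probability. Slightly below it, the process freezes with high probability: on every pair of alternatives, almost all nodes keep their initial opinion forever, however the updates are scheduled.

For arbitrary initial profiles, the spectral condition that guarantees victory to a Condorcet winner with margin $\epsilon$ has the sharp threshold $\lambda=\epsilon/\sqrt{\alpha}$. The same condition suffices for a Condorcet order, for which the earlier proof needed $\lambda\le\alpha^{-\Omega(\alpha^2)}$. Hence degree $\mathcal{O}(\alpha)$ is enough. Conversely, a Condorcet order can fail to win on every large regular graph whose degree lies between a large constant and a small multiple of $\alpha$.
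\end{abstract}

\section{Introduction}
People rarely rank a long list of candidates or products from scratch. They begin with a rough ranking and adjust it, one comparison at a time, as they hear what others think. A basic question in computational social choice is whether such local adjustments lead a society to the view that it holds on aggregate.

With two alternatives, the answer is reassuring. If each individual follows the majority of their neighbors, then a clear global majority spreads to everyone on a sufficiently good expander, and a constant number of neighbors is enough, cf.~\cite{mnt,zehmakan20}.

The Preference Diffusion model~\cite{hassanzadeh,brill} applies the same rule to rankings. Zehmakan~\cite{zehmakan24} showed that the conclusion survives when the number $\alpha$ of alternatives is a constant: on a good enough regular expander, an order that wins every comparison by a clear margin is adopted by all nodes. That proof needs degrees of size $\alpha^{\Omega(\alpha^2)}$, and the paper asks which of its conditions can be relaxed.

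One might hope that $\alpha$ plays no real role, since each comparison is decided by its own majority vote. However, a node can only act on alternatives that are adjacent in its order. A few comparisons on which its neighborhood happens to be wrong can therefore keep many other wrong comparisons out of reach. These wrong comparisons in turn mislead its neighbors. Our aim is to determine when this feedback sustains itself.

\subsection{Preliminaries}
\label{prelim}
\textbf{Graph Definitions.} Throughout, $G=(V,E)$ is a simple undirected $d$-regular graph on $n$ nodes. The neighborhood of $v$ is $\Gamma(v)$, and $\Gamma[v]:=\Gamma(v)\cup\{v\}$. For $f:V\to\mathbb{R}$, we write $\bar f$ for the average of $f$ over $V$ and $Mf(v)$ for its average over $\Gamma(v)$.

\textbf{Expansion.} Let $\lambda$ be the second-largest absolute eigenvalue of $M$. Then $\sum_v(Mf(v)-\bar f)^2\le\lambda^2\sum_v f(v)^2$. Thus, for every $\delta>0$,
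\begin{equation}
\label{mixing}
\left|\{v: |Mf(v)-\bar f|\ge\delta\}\right|\le(\lambda/\delta)^2\sum_{v\in V}f(v)^2 .
\end{equation}
The trace of $M^2$ is $n/d$, so $n\ge 2d$ implies $d\ge 1/(2\lambda^2)$. By Friedman's theorem~\cite{friedman}, for fixed $d\ge3$ and even $n\to\infty$, a uniformly random $d$-regular graph has $\lambda\le 2/\sqrt d$ with probability (w.p.) tending to $1$.

\textbf{Preference Diffusion Model.} The alternatives are $1,\dots,\alpha$. A \emph{profile} gives each node a strict linear order over them. A node makes a \emph{legal swap} if it exchanges two alternatives that are adjacent in its order and on which more than $d/2$ of its neighbors disagree with it. An updating node picks one of the $\binom{\alpha}{2}$ pairs uniformly at random and swaps it if this is legal. In each round of the Synchronous Preference Diffusion (SPD) model, all nodes update. In each round of the Asynchronous (APD) model, one uniformly random node does.

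A profile is \emph{fixed} if it admits no legal swap. It is \emph{reachable} if it arises from the initial profile by finitely many steps, in each of which some nodes simultaneously make one legal swap each. Statements about all reachable profiles thus cover the SPD model, the APD model, and adversarial schedules.

\textbf{Winning.} An alternative \emph{wins} once all nodes rank it first, and an order wins once all nodes hold it. Both events are permanent, because a unanimous comparison cannot be swapped.

\textbf{Condorcet Winner.} An alternative $a$ is \emph{$\epsilon$-Condorcet} if, for every $b\ne a$, fewer than $(1-\epsilon)n/2$ nodes prefer $b$ to $a$. An order is $\epsilon$-Condorcet if the same holds whenever it ranks $a$ above $b$. We name the alternatives so that the alternative in question is $1$, or the order in question is the \emph{true order} $1\succ2\succ\dots\succ\alpha$. For $a<b$, a node is \emph{correct} on $\{a,b\}$ if it prefers $a$ to $b$, and \emph{wrong} otherwise. Let $S_{ab}$ be the set of nodes that are initially wrong on $\{a,b\}$.

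\textbf{Random Profile.} In the \emph{$\epsilon$-biased profile}, each node independently is \emph{informed} w.p.\ $\epsilon$, in which case it holds the true order. An \emph{uninformed} node holds a uniformly random order. The experiments in~\cite{zehmakan24} use a start of this kind with $\alpha=3$. We generate the profile from independent uniform \emph{scores} $X_v(a)\in[0,1]$: an uninformed node $v$ prefers $a$ to $b$ if $X_v(a)<X_v(b)$.

\textbf{Some Useful Inequalities.} We use the following standard facts, cf.~\cite{alon,dubhashi}.
\begin{itemize}
\item \textit{Hoeffding's Inequality:} A sum of $k$ independent variables, each confined to an interval of length $b$, differs from its mean by at least $\delta k$ w.p.\ at most $2\exp(-2\delta^2k/b^2)$.
\item \textit{Chernoff Bound:} A sum $X$ of independent $[0,1]$-valued variables satisfies $\PP[X\ge s]\le(e\,\EE[X]/s)^s$ for all $s>0$.
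\item \textit{Local Lemma:} Suppose each of $n$ events has probability at most $1/(e(D+1))$ and is mutually independent of all but $D\ge1$ others. Then none occurs w.p.\ at least $(1-\frac1{D+1})^n\ge e^{-n/D}$.
\end{itemize}

\textbf{Assumptions.} Logarithms are natural. The parameters $\epsilon$ and $\eta$ are constants, and the $\mathcal{O}$-notation may depend on them. We let $\alpha$ tend to infinity and allow the graph to depend on $\alpha$. An event holds with high probability (w.h.p.) if its probability tends to $1$, uniformly over the graphs under consideration. There is no upper bound on $n$.

\subsection{Our Contribution}
How many neighbors does a node need when the initial orders are noisy? For $0<\epsilon<1/2$, define
\begin{equation}
\label{rate}
I(\epsilon):=\max_{t>0}\left\{\frac t2-(1-\epsilon)\left(\frac{t}{1-e^{-t}}-1\right)\right\}.
\end{equation}
For small $\epsilon$, this is about $3\epsilon^2/4$. Theorem~\ref{thm-random} shows that the process started from the $\epsilon$-biased profile has a sharp transition at $d=\log\alpha/I(\epsilon)$. The threshold is the same on all regular graphs for which $\lambda$ and $(\log\alpha)/n$ are below a small constant, and that constant does not depend on $\alpha$. Above the threshold, the true order wins w.h.p. Below it, w.h.p.\ only a small fraction of the nodes can ever change their mind on any given pair. This happens although the true order wins every comparison by a constant margin, so that majority dynamics on any single pair would correct all nodes. In particular, the dependence on $\alpha$ in~\cite{zehmakan24} cannot be removed.

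What if an adversary chooses the profile? Theorem~\ref{thm-spectral} shows that an $\epsilon$-Condorcet alternative wins w.h.p.\ if $\lambda\le(1-\eta)\epsilon/\sqrt\alpha$. For $\epsilon<1/2$, it need not win if $\lambda\le(1+\eta)\epsilon/\sqrt\alpha$. The first condition also makes an $\epsilon$-Condorcet order win, in $\mathcal{O}(\alpha^4\log(\alpha n))$ synchronous rounds. The argument in~\cite{zehmakan24} needs $\lambda\le\alpha^{-\Omega(\alpha^2)}$ and gives $\alpha^{\mathcal{O}(\alpha^2)}\log n$ rounds. Our proof also covers the APD model, for which no proof was given there.

It follows that degree $\mathcal{O}(\alpha)$ suffices against every profile with an $\epsilon$-Condorcet order. Theorem~\ref{thm-degree} shows that a different topology cannot do substantially better. For $\epsilon<1/2$ and a suitable constant $C$, \emph{every} regular graph with $C\le d\le\min\{\alpha,n\}/C$ has a fixed profile in which an $\epsilon$-Condorcet order has not won. The degree needed against an adversary is therefore exponentially larger than the degree needed against noise.

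The main step is the proof of freezing. Most wrong comparisons face a hostile local majority, and we show that they survive because they never become adjacent. They are protected by a constant-size scaffold of alternatives. The scaffold is held in place at each node by rare alternatives, which its neighbors misjudge and are themselves unable to reconsider.

\subsection{Related Work}
The model was introduced for complete graphs in~\cite{hassanzadeh} and for directed networks by Brill et al.~\cite{brill}. Zehmakan~\cite{zehmakan24} proved that it always reaches a fixed profile on undirected graphs, and his expander theorem is the result closest to ours. Related processes have been studied under general logical constraints~\cite{botan} and on single-peaked domains~\cite{bredereck}.

\textit{Does the majority view spread?} Expansion has been used to answer this question for majority dynamics~\cite{mnt,zehmakan20}, and for dynamics in which a node holds one of several opinions~\cite{mnt,cooper}. We rely on the same mixing inequality~\eqref{mixing}. Lemma~\ref{halo} is a standard type of bound for bootstrap percolation on expanders, cf.~\cite{coja}. In those models, a node's opinion on one question cannot block its update on another.

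\textit{How many noisy votes reveal a ranking?} Caragiannis et al.~\cite{caragiannis} showed that logarithmically many votes in the number of alternatives suffice for a central aggregator in the Mallows model. Braverman and Mossel~\cite{braverman} studied sorting from comparisons with persistent random errors. In our setting the errors are not persistent by assumption, since the neighbors who supply them are updating too.

\textit{What does a fixed profile look like?} A node has no legal swap exactly when its order is locally Kemeny optimal for the orders of its neighbors, in the sense of Dwork et al.~\cite{dwork}. Our lower bounds show that local optima far from the true order can support one another across a whole network. For the rare events that make this possible, we use Cram\'er's change of measure, cf.~\cite{dembo}.

\section{Convergence Time}
We first give two lemmas that confine the wrong opinions on a pair. Lemma~\ref{drift} then turns such information into a bound on the convergence time.

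Given a parameter $\kappa\in(0,1)$, the \emph{halo} $A^*$ of a node set $A$ is built as follows. Start with $A^*=\emptyset$. While some node outside $A^*$ has more than $\kappa d$ neighbors in $A\cup A^*$, add the first such node to $A^*$. In the end, every node outside $A^*$ has at most $\kappa d$ neighbors in $A\cup A^*$. The halo may intersect $A$.

\begin{lemma}
\label{halo}
If $\lambda\le\kappa/3$ and $|A|\le\kappa n/4$, then $|A^*|\le8(\lambda/\kappa)^2|A|\le|A|$.
\end{lemma}
\begin{proof}
Assume $A\neq\emptyset$. As long as $|A^*|\le|A|$, the set $T=A\cup A^*$ has at most $\kappa n/2$ nodes, and each node of $A^*$ has more than $\kappa d$ neighbors in $T$. By~\eqref{mixing}, $|A^*|\le(2\lambda/\kappa)^2|T|\le8(\lambda/\kappa)^2|A|<|A|$. Nodes are added one at a time, so $|A^*|$ never reaches $|A|$.
\end{proof}

\begin{lemma}
\label{shield}
Let $a<b$, and suppose that every node outside a set $Q$ has fewer than $d/2$ neighbors in $S_{ab}\cup Q$. Then, in every reachable profile, all nodes that are wrong on $\{a,b\}$ lie in $S_{ab}\cup Q$.
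\end{lemma}
\begin{proof}
The first node outside $S_{ab}\cup Q$ to become wrong would need more than $d/2$ neighbors in that set.
\end{proof}

Call a profile \emph{$a$-ready} if the order of every node begins with $1,\dots,a-1$. Every profile is $1$-ready, and legal swaps preserve readiness. In an $a$-ready profile, let $W$ be the set of nodes that do not have $a$ in position $a$. An \emph{obstacle} for $a$ is a pair $(v,b)$ with $b>a$ such that $b$ is adjacent to $a$ in the order of $v$ and at least $d/2$ neighbors of $v$ prefer $b$ to $a$. Each node belongs to at most two obstacles.

\begin{lemma}
\label{drift}
Let $0<\delta\le 1$ and $1\le j<\alpha$. Suppose that, for each $a\le j$, every reachable $a$-ready profile has at most $(1-\delta)|W|$ obstacles for $a$. Then, w.p.\ at least $1-(\alpha n)^{-2}$, the SPD process is $(j+1)$-ready after $j\lceil2\delta^{-1}\alpha^3\log(\alpha n)\rceil$ rounds. The same holds for the APD process with $n$ times as many rounds.
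\end{lemma}
\begin{proof}
In an $a$-ready profile, let $\Psi$ count the pairs $(v,b)$ such that $b>a$ and $v$ prefers $b$ to $a$. Then $\Psi\le\alpha|W|\le\alpha n$, and $\Psi=0$ means that the profile is $(a+1)$-ready.

A node of $W$ can move $a$ up unless it forms an obstacle with the predecessor of $a$. A node can move $a$ down only if it forms an obstacle with the successor of $a$. Other swaps do not affect $\Psi$. Hence the legal swaps that decrease $\Psi$ outnumber those that increase it by at least $\delta|W|\ge\delta\Psi/\alpha$.

In the SPD model, each legal swap is executed with the same probability $1/\binom\alpha2\ge2/\alpha^2$. So a round multiplies $\EE[\Psi]$ by at most $1-2\delta/\alpha^3$. In the APD model, the factor is $1-2\delta/(n\alpha^3)$. After $\lceil2\delta^{-1}\alpha^3\log(\alpha n)\rceil$ rounds, or $n$ times as many, we get $\PP[\Psi>0]\le\EE[\Psi]\le(\alpha n)^{-3}$. Apply this to $a=1,\dots,j$ in turn.
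\end{proof}

For $j=1$ the conclusion is that alternative $1$ wins, and for $j=\alpha-1$ it is that the true order wins.

\section{Arbitrary Profiles}
\subsection{Expander Graphs}

\begin{theorem}
\label{thm-spectral}
Fix $\epsilon,\eta\in(0,1)$ and let $\alpha$ be sufficiently large.
\begin{enumerate}[I.]
\item Consider any initial profile on a regular graph with $\lambda\le(1-\eta)\epsilon/\sqrt\alpha$. In the SPD model, w.h.p.\ an $\epsilon$-Condorcet alternative wins in $\mathcal{O}(\alpha^3\log(\alpha n))$ rounds, and an $\epsilon$-Condorcet order wins in $\mathcal{O}(\alpha^4\log(\alpha n))$ rounds. The same holds in the APD model with $n$ times as many rounds.
\item If $\epsilon<1/2$, there are arbitrarily large regular graphs with $\lambda\le(1+\eta)\epsilon/\sqrt\alpha$ that have a fixed profile in which an $\epsilon$-Condorcet alternative is ranked first by fewer than half of the nodes.
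\end{enumerate}
\end{theorem}

\begin{proof}[Proof of I]
We first show that margins persist. Suppose $|S_{ab}|<(1-\epsilon)n/2$ and set $\kappa=\epsilon/5$. Let $A$ be the set of nodes with at least $((1-\epsilon)/2+\kappa)d$ neighbors in $S_{ab}$. By~\eqref{mixing}, $|A|\le25n/\alpha$, so Lemma~\ref{halo} shows that $Q=A\cup A^*$ has at most $50n/\alpha$ nodes. A node outside $Q$ has fewer than $((1-\epsilon)/2+2\kappa)d<d/2$ neighbors in $S_{ab}\cup Q$. By Lemma~\ref{shield}, in every reachable profile at most $(1-\epsilon')n/2$ nodes are wrong on $\{a,b\}$, where $\epsilon':=\epsilon-100/\alpha$.

Now consider a reachable $a$-ready profile, with $a=1$ in the case of an $\epsilon$-Condorcet alternative. For $b>a$, let $W_b\subseteq W$ be the set of nodes that currently prefer $b$ to $a$. Let $O_b$ be the set of nodes $v$ for which $(v,b)$ is an obstacle, and let $\omega:=\sum_b|O_b|$. The operator $M_0f:=Mf-\bar f$ has Euclidean norm $\lambda$. For $v\in O_b$, we have $M_0\one_{W_b}(v)\ge1/2-|W_b|/n\ge\epsilon'/2$.

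Write $\one_{W_b}=\frac12\one_W+g_b$. The function $g_b$ is $\pm\frac12$ on $W$ and zero elsewhere, so $\|g_b\|=\frac12\sqrt{|W|}$. Since $\sum_b\one_{O_b}\le2$ pointwise, its norm is at most $\sqrt{2\omega}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\epsilon'\omega}{2}
&\le\sum_{b>a}\langle\one_{O_b},M_0g_b\rangle+\frac12\Big\langle\sum_{b>a}\one_{O_b},M_0\one_W\Big\rangle\\
&\le\frac{\lambda\sqrt{|W|}}2\Big(\sum_{b>a}\sqrt{|O_b|}+\sqrt{2\omega}\Big)
\le\frac{\lambda\sqrt{|W|\omega}}{2}\big(\sqrt\alpha+\sqrt2\big).
\end{align*}
Thus $\omega\le(\lambda(\sqrt\alpha+\sqrt2)/\epsilon')^2|W|\le((1-\eta)^2+o(1))|W|$. This is at most $(1-\eta)|W|$ for large $\alpha$, and Lemma~\ref{drift} finishes the proof.
\end{proof}

\textbf{Tightness.} The calculation suggests an extremal profile. Each node of $W$ should rank about half of the other alternatives above $a$, and all of them should be equally often the predecessor of $a$. We build a graph that fixes such a profile in the appendix, Section~\ref{tightness}, which proves part II.

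\subsection{General Graphs}
By Theorem~\ref{thm-spectral} and Friedman's theorem, there are arbitrarily large graphs of degree $\lceil5\alpha/\epsilon^2\rceil$ on which every $\epsilon$-Condorcet order wins w.h.p. The next theorem shows that this is the right order of magnitude in $\alpha$.

\begin{theorem}
\label{thm-degree}
For every $\epsilon\in(0,1/2)$ there is a constant $C$ with the following property. Every $d$-regular graph with $C\le d\le\min\{\alpha,n\}/C$ has a fixed profile in which the true order is $\epsilon$-Condorcet, but fewer than half of the nodes rank alternative $1$ first.
\end{theorem}
\begin{proof}
Fix $p\in(\epsilon,1/2)$. Choose integers $r$ and $C'$ so large that
\[
q_1:=p+\tfrac12(1-p)(1-\tfrac1r)\qquad\text{and}\qquad q_2:=(1-p)(1-\tfrac1r)
\]
satisfy $(1-8/C')q_1>(1+\epsilon)/2$ and $q_2>1/2$. The constant $C$ is large in terms of these choices. Color the nodes with $k:=C'd$ colors, using each color at most $2n/k$ times.

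Cut the first $\alpha':=(4k+3)r\le\alpha$ alternatives into consecutive \emph{groups} of size $r$. The odd-numbered groups are called, in order,
\[
\cH,\quad\cZ^{\cL}_1,\dots,\cZ^{\cL}_k,\quad\cZ^{\cH}_1,\dots,\cZ^{\cH}_k,\quad\cL .
\]
The even-numbered groups are \emph{buffers}. The groups $\cZ_i^{\cH}$ and $\cZ_i^{\cL}$ have color $i$. Label their members $z_i(h)$ for $h\in\cH$ and $z_i(\ell)$ for $\ell\in\cL$, respectively. All nodes put the remaining $\alpha-\alpha'$ alternatives last, in the true order, so we can ignore them.

The nodes choose their orders independently. A node $u$ of color $i$ takes the true order w.p.\ $p$. Otherwise it \emph{shuffles}, which means that it distributes each group bijectively over $r$ \emph{runs} as follows.
\begin{itemize}
\item It uses independent uniform bijections for $\cH$, $\cL$, the buffers, and the groups whose color does not occur in $\Gamma[u]$.
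\item For each color $j\ne i$ that occurs in $\Gamma(u)$, it puts $z_j(h)$ in the run before that of $h$, and $z_j(\ell)$ in the run after that of $\ell$, counting cyclically.
\item It puts $z_i(h)$ in the run of $h$, and $z_i(\ell)$ in the run of $\ell$.
\end{itemize}
It then lists the runs one after another. Each run is in the true order, except that $z_i(h)$ is moved to the front, just before $h$, and $z_i(\ell)$ is moved to the end, just after $\ell$. The bijection of each single group is uniform, and a shuffling node never ranks $1$ first.

Condition on the order of a node $v$ of color $i$, and consider a pair that is adjacent in it. If the pair is $(z_i(h),h)$ or $(\ell,z_i(\ell))$, then each neighbor agrees with $v$ w.p.\ at least $q_2$. On every other adjacent pair $v$ is correct. Such a pair lies within one group, or contains a buffer alternative, or has the form $(z_i(\ell),z_i(h))$. At any shuffling node, its two members therefore have independent uniform runs or belong to the same group. So each neighbor agrees with $v$ w.p.\ at least $q_1>1/2$.

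By Hoeffding's inequality, $v$ has a legal swap w.p.\ at most $2\alpha'e^{-\Omega(d)}$. As $\alpha'=\mathcal{O}(d)$ and $d\ge C$, this is at most $1/(e(d^2+1))$. The event depends only on the orders in $\Gamma[v]$, so it is mutually independent of all but $d^2$ of the others. By the Local Lemma, the profile is fixed w.p.\ at least $e^{-n/d^2}$.

Finally, any pair of alternatives involves at most two colors. These occur in $\Gamma[u]$ for at most $4(d+1)n/k\le8n/C'$ nodes $u$, and every other node is correct on the pair w.p.\ at least $q_1$. By Hoeffding's inequality, the true order is $\epsilon$-Condorcet and more than half of the nodes shuffle, except w.p.\ $\mathcal{O}(d^2)e^{-\Omega(n)}$. The hidden constants do not depend on $C$. For large $C$ this probability is less than $e^{-n/d^2}$, so some profile has all the required properties.
\end{proof}

\textbf{Tightness for Orders.} Apply Theorem~\ref{thm-degree} to a graph with $d=\lfloor\alpha/C\rfloor$ and $\lambda\le2/\sqrt d$. This shows that, for fixed $\epsilon<1/2$, the condition on $\lambda$ in Theorem~\ref{thm-spectral} is also optimal for Condorcet orders, up to a constant factor.

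\section{Random Profiles}

\begin{theorem}
\label{thm-random}
For all $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$ there is $\beta>0$ with the following property. Start from the $\epsilon$-biased profile on a $d$-regular graph with $\lambda\le\beta$ and $n\ge\beta^{-1}\log\alpha$.
\begin{enumerate}[I.]
\item If $d\ge(1+\eta)\log\alpha/I(\epsilon)$, then w.h.p.\ the true order wins in $\mathcal{O}(\alpha^4\log(\alpha n))$ rounds of the SPD model, and in $n$ times as many rounds of the APD model.
\item If $d\le(1-\eta)\log\alpha/I(\epsilon)$, then w.h.p.\ the following holds for all pairs of alternatives simultaneously: all but at most $\eta n$ nodes keep their initial opinion on the pair in every reachable profile.
\end{enumerate}
\end{theorem}

Both parts use the functions
\[
\psi(x,t):=\log\left(1+x(e^t-1)\right),\qquad
\Lambda(t):=(1-\epsilon)\int_0^1\psi(x,t)\,dx=(1-\epsilon)\left(\frac t{1-e^{-t}}-1\right).
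\]
The derivative $\Lambda'$ increases strictly from $(1-\epsilon)/2$ to $1-\epsilon$ on $(0,\infty)$. So there is a unique $t_0>0$ with $\Lambda'(t_0)=1/2$, and $I:=I(\epsilon)=t_0/2-\Lambda(t_0)>0$. Roughly, given typical scores of $a$ around a node, a worse alternative beats $a$ there w.p.\ $e^{-Id}$. The threshold is the degree at which $\alpha e^{-Id}=1$.

A node is initially wrong on a given pair w.p.\ $(1-\epsilon)/2$. Since $n\ge\beta^{-1}\log\alpha$, Hoeffding's inequality shows that, for small $\beta$, w.h.p.
\begin{equation}
\label{margins}
|S_{ab}|<(1/2-\epsilon/4)n\qquad\text{for all }a<b .
\end{equation}
Thus the true order is $(\epsilon/2)$-Condorcet on both sides of the threshold.

\subsection{Above the Threshold}
We begin with a deterministic criterion. It allows each alternative one set of exceptional nodes that is shared by all of its rivals, together with a much smaller set for each rival.

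\begin{proposition}
\label{criterion}
Let $\kappa\le1/16$ and $\lambda\le\kappa/3$. Suppose that for each $a$ there are node sets $T_a$ and $A_{ab}$, for $b>a$, with $|T_a|\le\kappa n/4$ and $\sum_{b>a}|A_{ab}|\le\kappa n/4$. Suppose also that every node outside $T_a\cup A_{ab}$ has fewer than $(1/2-2\kappa)d$ neighbors in $S_{ab}$. Then the hypothesis of Lemma~\ref{drift} holds with $\delta=1/2$ and $j=\alpha-1$.
\end{proposition}
\begin{proof}
The set $Q_{ab}:=T_a\cup T_a^*\cup A_{ab}\cup A_{ab}^*$ satisfies the hypothesis of Lemma~\ref{shield}. So every obstacle $(v,b)$ for $a$ in a reachable profile has $v\in Q_{ab}$. By Lemma~\ref{halo}, $|\bigcup_bQ_{ab}|\le\kappa n$. If $|W|\ge n/4$, there are thus at most $2\kappa n\le|W|/2$ obstacles. If $|W|<n/4$, we use that a node in an obstacle has at least $d/2$ neighbors in $W$. By~\eqref{mixing}, there are then at most $2(4\lambda)^2|W|\le|W|/2$ obstacles.
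\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-random}, part I]
Choose $\kappa\le\epsilon/12$ so small that $(1+\eta)(I-(2t_0+2)\kappa)\ge(1+\eta/2)I$, and then choose $\beta$ sufficiently small. Fix $a$. Let $f(u):=\psi(X_u(a),t_0)\in[0,t_0]$ for uninformed $u$, and $f(u):=0$ for informed $u$. These values are independent with mean $\Lambda(t_0)$. By Hoeffding's inequality, $\bar f\le\Lambda(t_0)+\kappa$ except w.p.\ $\alpha^{-2}$. In that case, by~\eqref{mixing}, the set $T_a:=\{v:Mf(v)\ge\Lambda(t_0)+2\kappa\}$ has at most $(\beta t_0/\kappa)^2n\le\kappa n/4$ nodes.

Condition on the informed nodes and the scores of $a$. The events $u\in S_{ab}$, for $u\in V$ and $b>a$, are then independent. Such an event has probability $X_u(a)$ if $u$ is uninformed and $0$ otherwise. Let $A_{ab}$ consist of the nodes outside $T_a$ with at least $(1/2-2\kappa)d$ neighbors in $S_{ab}$. For $v\notin T_a$, Markov's inequality applied to $\exp(t_0|\Gamma(v)\cap S_{ab}|)$ gives
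\[
\PP[v\in A_{ab}]\le\exp\big(d\,Mf(v)-t_0(\tfrac12-2\kappa)d\big)\le e^{-(I-(2t_0+2)\kappa)d}\le\alpha^{-1-\eta/2}.
\]

Let $Y_b:=|A_{ab}|$ if $|S_{ab}|<(1/2-\epsilon/4)n$, and $Y_b:=0$ otherwise. These variables are independent, and $\sum_b\EE[Y_b]\le\alpha^{-\eta/2}n$. By~\eqref{mixing}, each is at most $(\beta/\kappa)^2n$. After rescaling, the Chernoff bound yields
\[
\PP\Big[\sum_{b>a}Y_b\ge\kappa n/4\Big]\le\big(4e\,\alpha^{-\eta/2}/\kappa\big)^{\kappa^3/(4\beta^2)}\le\alpha^{-2}
\]
for small $\beta$ and large $\alpha$. By~\eqref{margins} and a union bound over $a$, Proposition~\ref{criterion} applies w.h.p.
\end{proof}

\textbf{Other Distributions.} Logarithmic degree suffices for any independent noise. Suppose only that the initial orders are independent and that each node is correct on each pair w.p.\ at least $(1+\epsilon)/2$. Let $\lambda\le\epsilon/48$ and $d\ge11\epsilon^{-2}\log\alpha$. Take $\kappa=\epsilon/16$ and $T_a=\emptyset$, and define $A_{ab}$ as above. Hoeffding's inequality gives $\PP[v\in A_{ab}]\le2\alpha^{-3}$, so $\EE[\sum_{a<b}|A_{ab}|]\le n/\alpha$. By Markov's inequality and Proposition~\ref{criterion}, the true order wins w.h.p.

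\subsection{Below the Threshold}
The proof of part II has three steps. Lemma~\ref{loose} shows that almost all correct comparisons are permanent. Lemma~\ref{anchors} shows that, at almost every uninformed node, each of the best few alternatives lies just below an \emph{anchor}, which is a worse alternative that beats it locally. The same holds upside down for the worst few. Finally, we chain these two kinds of comparisons to show that the anchors hold forever.

\textbf{Tilted Scores.} An anchor must have unusually small scores in one neighborhood. Given $t>0$ and $x\in[0,1]$, let $\nu_x$ be the distribution on $[0,1]$ with density $y\mapsto\exp(t\one[y<x]-\psi(x,t))$. It is the mixture of the uniform distribution on $[0,x]$, with weight $w(x):=1-e^{-\psi(x,t)}$, and the uniform distribution on $[0,1]$. Let $X$ be uniform on $[0,1]$, let $Y$ have distribution $\nu_X$, and let $X'$ be uniform and independent of both. With $J:=\EE[w(X)(1-X)]$, we have
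\[
\PP[Y<X]=\tfrac12+J,\qquad\PP[X'<Y]=\EE[Y]=\tfrac12-\tfrac J2,\qquad\Lambda'(t)=(1-\epsilon)\PP[Y<X].
\]
At $t=t_0$, this gives $(1-\epsilon)J=\epsilon/2$ and hence $\epsilon+(1-\epsilon)\PP[X'<Y]=1/2+\epsilon/4$. In words, an alternative that is tilted just enough to tie with one better alternative still loses to the other better ones. This slack will stop an anchor from rising.

\textbf{Constants.} By continuity, we can fix $t$ slightly larger than $t_0$, and then positive $\gamma,\kappa\le\min\{\eta/10,\epsilon/20\}$, such that
\begin{align}
(1-\epsilon)\,\PP[Y\le X-5\gamma]&\ge\tfrac12+5\kappa,\label{c1}\\
\epsilon+(1-\epsilon)\,\PP[X'<Y]&\ge\tfrac12+5\kappa,\label{c2}\\
t\Lambda'(t)-\Lambda(t)&\le(1+\eta)I-2\kappa.\label{c3}
\end{align}
Let $\cH$, $\cC$, and $\cL$ consist of the first $m$, the middle $m$, and the last $m$ alternatives. Their union is the \emph{scaffold}. A node is \emph{dense} if every open subinterval of $[0,1]$ of length $\gamma$ contains its score for some member of each of these three sets. Fix the constant $m$ so that a node is dense w.p.\ at least $1-\kappa/20$. The other alternatives form two intervals $\cZ_{\cL}$ and $\cZ_{\cH}$, each of size at least $\alpha/3$, arranged as
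\[
\cH<\cZ_{\cL}<\cC<\cZ_{\cH}<\cL .
\]
Finally, $\beta\le\eta/10$ is sufficiently small in terms of all these constants. Since $d\le\beta n/I$, we may assume that $d+1\le\kappa n/4$. Then $d\ge1/(2\beta^2)$, so $d$ is as large as we need.

\textbf{Correct Comparisons.} The \emph{core} of a pair is the largest set of nodes, all initially correct on the pair, in which every node has at least $d/2$ neighbors. It exists because a union of such sets is again such a set. Nodes of the core never swap the pair. A node is \emph{loose} for the pair if it is initially correct but not in the core. Let $N_x$ be the set of nodes that are loose for $\{x,s\}$ for some scaffold alternative $s\ne x$.

\begin{lemma}
\label{loose}
Consider at most $3m$ pairs, each satisfying the bound in~\eqref{margins}. Their sets $S_{ab}$ determine a set $Q$ of at most $\beta n$ nodes with the following properties.
\begin{enumerate}[(i)]
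\item Every node that is loose for one of the pairs lies in $Q$.
\item Let $v\notin Q$, and change the initial orders in $\Gamma[v]$ arbitrarily. In the new profile, at most $2\kappa d$ neighbors of $v$ are loose for one of the pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ consist of the nodes with at least $(1/2-\epsilon/8)d$ neighbors in one of the sets $S_{ab}$. By~\eqref{mixing}, $|A|\le3m(8\beta/\epsilon)^2n\le\beta n/2$. So $Q:=A\cup A^*$ has at most $\beta n$ nodes. A node outside $Q$ has fewer than $d/2$ neighbors in $S_{ab}\cup Q$. Hence the correct nodes outside $Q$ lie in the core, which proves (i).

For (ii), let $R:=\Gamma[v]$. After the change, all wrong nodes lie in $S_{ab}\cup R$. A node outside $Q\cup R^*$ has fewer than $(1/2-\epsilon/8+2\kappa)d<d/2$ neighbors in $S_{ab}\cup R\cup Q\cup R^*$. So, as before, all loose nodes lie in $Q\cup R^*$. The node $v$ has at most $\kappa d$ neighbors in $Q$, and $|R^*|\le8(\beta/\kappa)^2(d+1)\le\kappa d$ by Lemma~\ref{halo}.
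\end{proof}

\textbf{Anchors.} Let $v$ be uninformed and $h\in\cH$. An \emph{anchor} for $h$ at $v$ is an alternative $z\in\cZ_{\cH}$ such that
\begin{enumerate}
\item[(A1)] $X_v(h)-\gamma<X_v(z)<X_v(h)$;
\item[(A2)] $v$ is not loose for $\{c,z\}$ for any $c\in\cC$;
\item[(A3)] at least $(1/2+\kappa)d$ neighbors $u$ of $v$ are uninformed, lie outside $N_z$, and satisfy $X_u(z)\le X_u(h)-5\gamma$.
\end{enumerate}
An anchor for $\ell\in\cL$ is an alternative $z\in\cZ_{\cL}$ satisfying the mirror image of these conditions. That is, (A1) becomes $X_v(\ell)<X_v(z)<X_v(\ell)+\gamma$, and the inequality in (A3) becomes $X_u(\ell)\le X_u(z)-5\gamma$. An uninformed node $v$ is \emph{good} if it is dense, has an anchor for every $h\in\cH$ with $X_v(h)\ge\gamma$, and has an anchor for every $\ell\in\cL$ with $X_v(\ell)\le1-\gamma$.

\begin{lemma}
\label{anchors}
W.h.p., at most $\kappa n/4$ uninformed nodes are not good.
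\end{lemma}
\begin{proof}
W.h.p., at most $\kappa n/10$ nodes are not dense. Fix $h\in\cH$. We show that w.h.p.\ only $\mathcal{O}(\beta n)$ uninformed nodes with $X_v(h)\ge\gamma$ lack an anchor for $h$, where the hidden constant does not depend on $\beta$. Reversing the true order and the scores gives the same for each $\ell\in\cL$. Summing over these $2m$ alternatives then proves the lemma.

Let $\cF$ denote the set of informed nodes together with all scores of the scaffold. Whether $z$ is an anchor depends only on $\cF$ and the scores of $z$. Given $\cF$, these events are therefore independent and equally likely for the different $z\in\cZ_{\cH}$. Fix one such $z$.

\emph{Typical nodes.} Given $\cF$, draw $Y_u$ from $\nu_{X_u(h)}$ for each node $u$, independently of each other and of the scores of $z$. Define the $m+2$ variables
\begin{align*}
\xi_u&:=\one[u\text{ is uninformed and }Y_u\le X_u(h)-5\gamma],\\
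\xi_u^c&:=\one[u\text{ is informed or }X_u(c)<Y_u]\qquad(c\in\cC),\\
\zeta_u&:=\one[u\text{ is uninformed}]\cdot\big(t\one[Y_u<X_u(h)]-\psi(X_u(h),t)\big).
\end{align*}
Their expectations are the left-hand sides of~\eqref{c1}, \eqref{c2}, and~\eqref{c3}, respectively. Let $Q_z$ be the set given by Lemma~\ref{loose} for the $3m$ pairs formed by $z$ and a scaffold alternative. If the hypothesis of that lemma fails, let $Q_z:=V$. Call $v$ \emph{typical} if
\begin{enumerate}
\item[(T1)] for each of the $m+2$ variables, its conditional expectation given $\cF$, averaged over $u\in\Gamma(v)$, is within $\kappa$ of its expectation;
\item[(T2)] $\PP[v\in Q_z\mid\cF]\le1/4$.
\end{enumerate}
These conditions depend only on $\cF$, and not on the choice of $z$.

The conditional expectations in (T1) are bounded, and they are independent and identically distributed over $u$. So w.h.p.\ their averages over $V$ are within $\kappa/2$ of the expectations. Then, by~\eqref{mixing}, only $\mathcal{O}(\beta^2n)$ nodes violate (T1). The hypothesis of Lemma~\ref{loose} fails w.p.\ $o(1)$. By Markov's inequality, w.h.p.\ it fails with conditional probability at most $\beta$ given $\cF$. Then $\EE[|Q_z|\mid\cF]\le2\beta n$, and at most $8\beta n$ nodes violate (T2).

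\emph{Change of measure.} Condition on $\cF$, and let $v$ be a typical uninformed node with $X_v(h)\ge\gamma$. Draw the scores of $z$ as usual and compute $Q_z$. Then replace $X_u(z)$ by $Y_u$ at each uninformed $u\in\Gamma(v)$, and replace $X_v(z)$ by an independent uniform point of $(X_v(h)-\gamma,X_v(h))$. With respect to the usual distribution, the modified scores have density
\[
\rho=\gamma^{-1}\exp\Big(\sum_{u\in\Gamma(v)}\zeta_u\Big).
\]
By (T1), \eqref{c1}--\eqref{c3}, and Hoeffding's inequality, the bounds
\[
\sum_{u\in\Gamma(v)}\xi_u\ge(\tfrac12+3\kappa)d,\qquad
\sum_{u\in\Gamma(v)}\xi_u^c\ge(\tfrac12+3\kappa)d\ \ (c\in\cC),\qquad
\sum_{u\in\Gamma(v)}\zeta_u\le(1+\eta)Id
\]
all hold w.p.\ at least $3/4$, since $d$ is large. By (T2), w.p.\ at least $1/2$ we also have $v\notin Q_z$.

Suppose that all of this happens. We claim that $z$ is an anchor in the modified profile. Condition (A1) holds by construction. By Lemma~\ref{loose}(ii), at most $2\kappa d$ neighbors of $v$ lie in the new set $N_z$, so the first bound gives (A3). Likewise, the second bound shows that more than $d/2$ neighbors of $v$ lie in the core of $\{c,z\}$. If $v$ is correct on this pair, it then lies in the core too, by maximality. This gives (A2).

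The third bound gives $\rho\le\gamma^{-1}\alpha^{1-\eta^2}$. So the event that $z$ is an anchor and $\rho\le\gamma^{-1}\alpha^{1-\eta^2}$ has probability at least $1/2$ under the modified distribution. Under the usual distribution, it follows that
\[
\PP[z\text{ is an anchor for }h\text{ at }v\mid\cF]\ge\frac\gamma2\,\alpha^{-1+\eta^2}.
\]
There are at least $\alpha/3$ independent candidates. Hence $v$ has no anchor for $h$ w.p.\ at most $\exp(-\gamma\alpha^{\eta^2}/6)=o(1)$. By Markov's inequality, w.h.p.\ this happens to at most $\beta n$ such nodes $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-random}, part II]
Assume~\eqref{margins} and the conclusion of Lemma~\ref{anchors}. Assume also that, for all $x\ne y$, at most $6\gamma n$ nodes satisfy $0<X_v(y)-X_v(x)<5\gamma$. By Hoeffding's inequality, this too holds w.h.p. The rest of the proof is deterministic.

Let $A$ be the set of uninformed nodes that are not good, and let $N:=A\cup A^*$. By Lemma~\ref{halo}, $|N|\le\kappa n/2$. Let $F$ be the set of uninformed nodes outside $N$. Call a reachable profile \emph{anchored} if every node of $F$ has its initial opinion on each pair formed by an alternative of $\cH\cup\cL$ and one of its anchors at that node. The initial profile is anchored.

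\emph{Claim.} Let $u\in F$ and $X_u(x)\le X_u(y)-5\gamma$. Suppose that $x\in\cL$ or $u\notin N_x$, and that $y\in\cH$ or $u\notin N_y$. Then $u$ prefers $x$ to $y$ in every anchored profile.

To prove the claim, we use that $u$ is good. If $x\in\cL$, let $\ell:=x$. Otherwise choose $\ell\in\cL$ with score in $(X_u(x),X_u(x)+\gamma)$. If $y\in\cH$, let $h:=y$. Otherwise choose $h\in\cH$ with score in $(X_u(y)-\gamma,X_u(y))$. Choose $c\in\cC$ with score in $(X_u(x)+2\gamma,X_u(x)+3\gamma)$. Let $z'$ and $z$ be anchors at $u$ for $\ell$ and $h$. By (A1), the initial order of $u$ contains the chain
\[
x\succeq\ell\succ z'\succ c\succ z\succ h\succeq y .
\]
The links $\ell\succ z'$ and $z\succ h$ hold in every anchored profile. The links $z'\succ c$ and $c\succ z$ are correct comparisons, and $u$ is in their cores by (A2). If $x\ne\ell$, then $x<\ell$ and $u\notin N_x$, so $u$ is in the core of $\{x,\ell\}$. The same applies to $\{h,y\}$ if $h\ne y$. Thus the whole chain holds in every anchored profile, and the claim follows by transitivity.

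Now take an anchored profile, a node $v\in F$, and an anchor $z$ for $h\in\cH$ at $v$. Since $v\notin A^*$, at most $\kappa d$ of its neighbors lie in $N$. So at least $d/2$ of the neighbors counted in (A3) lie in $F$. By the claim with $x=z$ and $y=h$, all of them prefer $z$ to $h$. Hence $v$ cannot swap $z$ and $h$. For an anchor $z$ of $\ell\in\cL$, the same argument applies with $x=\ell$ and $y=z$. By induction, every reachable profile is anchored.

Finally, fix a pair $y<x$. An initially correct node can change its opinion only if it is loose. By Lemma~\ref{loose}(i), there are at most $\beta n$ such nodes. An initially wrong node $u$ is uninformed and has $X_u(x)<X_u(y)$. By the claim, it can change its opinion only if $X_u(y)-X_u(x)<5\gamma$ or $u\in N\cup N_x\cup N_y$. Lemma~\ref{loose}(i) gives $|N_x|,|N_y|\le\beta n$. In total, at most $(3\beta+6\gamma+\kappa/2)n\le\eta n$ nodes can ever change their opinion on the pair.
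\end{proof}

\section{Future Work}
\textbf{Other Noise Models.} We located the transition for the $\epsilon$-biased profile. For general independent orders with a constant margin, we proved only that logarithmic degree suffices. It would be interesting to find the transition in random utility models, where similar alternatives have vanishing margins.

\textbf{Condorcet Orders.} The spectral threshold $\epsilon/\sqrt\alpha$ is asymptotically exact for a Condorcet alternative when $\epsilon<1/2$. For a Condorcet order, we determined it only up to a factor depending on $\epsilon$.

\textbf{Clustered Networks.} Our proof of freezing uses expansion to keep the exceptional nodes from affecting the rest. In a clustered network, a well-informed community might grow instead. Can such a network reach the true order with a smaller degree than a good expander?

\textbf{Larger Updates.} Freezing relies on the restriction to adjacent swaps. How do the thresholds change if a node may move one alternative over several positions at once?

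\appendix
\section{Deferred Proof}
\subsection{Tightness of Theorem~\ref{thm-spectral}}
\label{tightness}
We prove part II. We construct a weighted graph on node types, check that its profile is fixed, compute its spectrum, and then turn it into a simple graph.

\textbf{Types.} Fix a rational $p$ with $\epsilon<p<\min\{1/2,(1+\eta)\epsilon\}$. Let $\theta:=p/(1-p)<1$, so that $(1-p)(1+\theta)=1$. Let $k$ be the largest multiple of $80$ below $\alpha$. Single out an alternative $a$, and identify $k$ others, the \emph{rivals}, with $\mathbb{Z}_k$. All nodes put any remaining alternatives last, in a common order. Cut $\mathbb{Z}_k$ into $40$ arcs of equal length, and call $s\subset\mathbb{Z}_k$ \emph{balanced} if it contains exactly half of each arc.

There are two kinds of types. Both use the cyclic order $b+1,b+2,\dots,b$ determined by a rival $b$.
\begin{itemize}
\item A \emph{plain} type $b$ ranks $a$ first, followed by the rivals in this cyclic order.
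\item A \emph{split} type $(b,s)$, with $s$ balanced, ranks the rivals in $s\cup\{b\}$ first, then $a$, and then the other rivals. Both blocks follow the cyclic order, so $b$ is the predecessor of $a$.
\end{itemize}
Let $\mu$ spread mass $p$ uniformly over the plain types and mass $1-p$ uniformly over the split types. A given rival is above $a$ in types of total mass at most $(1-p)(1/2+1/k)$. For large $k$ this is less than $(1-\epsilon)/2$, so $a$ is $\epsilon$-Condorcet. It is ranked first by mass $p<1/2$.

\textbf{Weights.} Let $\chi(s,b)$ be $1$ if $b\in s$ and $-1$ otherwise, and let $\phi:=1+\theta\chi$. The weight between split types $(b,s)$ and $(b',s')$ is $\phi(s',b)\phi(s,b')$. All weights involving a plain type are $1$. The weights are symmetric and lie in $(0,4]$. The function $\chi$ has mean zero in each argument, so the weights at each type have $\mu$-average $1$. A \emph{random neighbor} of a type is drawn from $\mu$ multiplied by these weights. For a uniform balanced $s$ and $b\ne c$, we have
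\begin{equation}
\label{cov}
\EE[\chi(s,b)\chi(s,c)]=\begin{cases}-1/(k/40-1)&\text{if $b$ and $c$ lie in the same arc,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\textbf{No Legal Swap.} Apart from unanimous pairs, there are three kinds of adjacent pairs.

The first is $(b,a)$ at a split type $(b,s)$. A random neighbor is a split type $(b',s')$ with $b\in s'$ w.p.\ $(1-p)(1+\theta)/2=1/2$, and such a neighbor agrees.

The second is $(a,c)$, where $c\ne b$ if the type is $(b,s)$. By~\eqref{cov}, the weights do not raise the probability that $c\in s'$. So a random neighbor ranks $c$ above $a$ w.p.\ at most $(1-p)/2+4/k<1/2$.

The third is a pair of rivals $(c,c')$. By balance, $c'$ is at most $k/20$ steps after $c$ in $\mathbb{Z}_k$. A neighbor can disagree only if its rival $b'$ lies in $\{c,c+1,\dots,c'\}$, or if it is split with $c'\in s'$ and $c\notin s'$. The first event has probability at most $4(k/20+1)/k=1/5+o(1)$. The second has probability at most $(1-p)(1+\theta)(1/4+o(1))=1/4+o(1)$. The sum is below $1/2$.

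\textbf{Spectrum.} We use $L^2$ norms with respect to probability measures. Let $\Phi$ map functions on rivals to functions on balanced sets by $(\Phi f)(s):=\EE_b[\phi(s,b)f(b)]$. Both $\Phi$ and its adjoint $\Phi^*$ preserve constants. By~\eqref{cov}, the covariance matrix of $(\chi(s,b))_{b}$ has largest eigenvalue $k/(k-40)$. Hence $\Phi$ has norm $\sigma:=\theta/\sqrt{k-40}$ on functions with mean zero.

On the split types with the uniform measure, the operator with kernel $\phi(s',b)\phi(s,b')$ is $\Phi\otimes\Phi^*$, up to exchanging the two coordinates. Its singular values are products of singular values of $\Phi$, so its norm on functions with mean zero is $\sigma$. On all types, the weight minus $1$ vanishes unless both types are split. The weighted averaging operator therefore has norm at most $(1-p)\sigma=p/\sqrt{k-40}$ on functions with $\mu$-mean zero. For large $\alpha$, this is at most $(1+\eta)\epsilon/\sqrt\alpha$.

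\textbf{A Simple Graph.} Since $p$ is rational, we can repeat types so that $\mu$ is uniform on a list of $\tau$ types. Choose a large integer $D$ such that $Dw$ is an integer of size at least $3$ for every weight $w$. By Friedman's theorem, for every large even $n_0$ and every weight $w$, there is a $Dw$-regular simple graph on $n_0$ nodes whose adjacency matrix $B_w$ has norm at most $2\sqrt{Dw}\le4\sqrt D$ on vectors with sum zero.

Give each type in the list $n_0$ nodes, all holding its order. Between two types of weight $w$, including a type and itself, use $B_w$ as the block of the adjacency matrix. The result is a simple $D\tau$-regular graph. In it, the type of a uniform neighbor has exactly the distribution analyzed above, so the profile is fixed. On vectors that are constant on each type, $M$ acts as the weighted averaging operator. On their orthogonal complement, its norm is at most $\tau\cdot4\sqrt D/(D\tau)=4/\sqrt D$. For large $D$, we conclude that $\lambda\le(1+\eta)\epsilon/\sqrt\alpha$. \qed

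\end{document}
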